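\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage[ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\usepackage[top=3cm,bottom=3cm,right=3cm,left=3cm]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{prop}[lemma]{Proposition}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Rb}{\mathbb R}
\newcommand{\Xb}{\mathbb X}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\it Proof :} }
\newcommand{\fin}{\hfill$\Box$\medskip}

\title{Optimal adaptive bounds beyond the Square-Root Slope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Derumigny \cite{Der} proved that the Square-Root Slope reaches the minimax rate of sparse
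linear regression when both the sparsity $s$ and the variance are unknown. His theorem requires
a weighted restricted eigenvalue $\kappa'>0$ and a sample size
$n\gtrsim s\log(p/s)/\kappa'^2$, and it does not cover the $l_q$ norms with $q<2$.
We construct a tuning-free estimator, computed by convex programming, that satisfies all the
inequalities of this theorem under the weaker, unweighted restricted eigenvalue condition.
The cone constant may be any number larger than $1$, and the sample size condition is reduced
to $s\le n/2$. The same estimator is rate optimal in every $l_q$ norm, $1\le q\le2$, and we show
that no adaptive estimator has a better dependence on the confidence level in any of these norms.
A change of estimator is necessary: no square-root estimator penalized by a design-independent
norm is adaptive under the unweighted condition, and the Square-Root Slope can lose a factor
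$\sqrt{\log(p/s)}$ in $l_1$ norm on well-conditioned designs. All upper bounds hold for finite samples.
\end{abstract}

\medskip
\noindent{\bf MSC:} Primary 62J07; secondary 62C20, 62G05.

\section{Introduction}

Derumigny \cite{Der} established that the minimax rate $(s/n)\log(p/s)$ of sparse linear
regression can be reached by a convex program that uses neither the sparsity $s$ nor the noise
level $\sigma$. Throughout, $n$ counts the observations and $p$ the variables.
The program is the Square-Root Slope of Stucky and van de Geer \cite{SvdG}, which joins the loss
of the Square-Root Lasso \cite{BCW,SZ} to the sorted penalty of Bogdan et al.\ \cite{Bog}.
Its analysis builds on the work of Bellec, Lecu\'e and Tsybakov \cite{BLT} for known $\sigma$.
Theorem 6.1 of \cite{Der} bounds the prediction error, the $l_2$ error and the sorted $l_1$ error
of one estimator at many confidence levels. This theorem has three limitations.
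\begin{enumerate}[(i)]
\item The design must satisfy the Weighted Restricted Eigenvalue (WRE) condition, which is
stronger than the Strong Restricted Eigenvalue (SRE) condition that suffices when $s$ is known.
\item The sample size must exceed $10^5\,s\log(2ep/s)/\kappa'^2$, where $\kappa'$ is the WRE
constant. No such assumption appears in \cite{BLT}, where $\sigma$ is known.
\item No bound is given in the $l_q$ norms with $1\le q<2$.
\end{enumerate}

The closest answer to (i) and (iii) is the Lepski-type aggregation of \cite[Section 5]{BLT} and
\cite[Section 4]{Der}. It takes as inputs an upper bound $s_*$ on the sparsity and a threshold that
depends on the restricted eigenvalue at level $2s_*$, which is unknown in practice. Its guarantee
concerns a single confidence level and, for unknown $\sigma$, it requires a condition of type (ii) at level $s_*$.

Later work has extended the theory in other directions. Minsker, Ndaoud and Wang \cite{MNW} make
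the Square-Root Slope robust to heavy tails and outliers for random designs, under conditions of
types (i) and (ii). Feng and Zhang \cite{FZ} reduce the bias of the Slope through sorted concave
penalties, and Zhou \cite{Zhou} bounds its $l_q$ error for $q\ge2$ under variants of WRE; in both
papers the penalty levels are proportional to $\sigma$. The thresholding algorithm of Ndaoud \cite{Nda}
adapts to $s$ and $\sigma$ under a restricted isometry condition and for $n>14000\,s\log(ep)$.
Model selection with unknown variance \cite{BGH} needs no design condition for prediction, but it
is combinatorial; see the review \cite{GHV}. Finally, Petersen and Jung \cite{PJ} show that the
Square-Root Lasso is stable only if its parameter is on the correct side of a threshold that
depends on the design, which suggests that (ii) is intrinsic to square-root estimators.

\medskip

We remove the three limitations at once. Our estimator takes only the data as input. It satisfies
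the inequalities of \cite[Theorem 6.1]{Der}, and their $l_q$ counterparts, as soon as $s\le n/2$ and the
SRE condition holds at the true sparsity. The main new device is a rule for choosing among
Dantzig-type estimators: a less regularized candidate replaces the current one only if the decrease
of the residual sum of squares pays for the distance between them, measured in both $l_1$ and $l_2$.
This rule involves no restricted eigenvalue, and it gives the best possible deviations.

\medskip

Section \ref{s:frame} fixes the notation and Section \ref{s:algo} defines the estimator.
Section \ref{s:rates} contains the upper bounds, including a version for a fixed sign pattern which,
for Gaussian designs, applies down to the phase transition of noiseless $l_1$ minimization.
In Section \ref{s:lower}, we show that the deviation terms of the $l_q$ bounds are optimal and that the Square-Root
Slope does suffer from (i), from (ii), and from (iii) at $q=1$. All proofs are collected in Section \ref{s:proofs}.

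\section{The framework}\label{s:frame}

For $u\in\Rb^p$, we write $|u|_q$ for its $l_q$ norm and $|u|_{(1)}\ge\dots\ge|u|_{(p)}$ for the
ordered absolute values of its coordinates. The vector $u_T$ agrees with $u$ on $T$ and vanishes
elsewhere, $\one_T$ is the indicator vector of $T$, and $e_j:=\one_{\{j\}}$. The set of vectors with at
most $s$ non-zero coordinates is $B_0(s)$. On $\Rb^n$ we use $\langle a,b\rangle_n:=a^Tb/n$ and
the associated norm $\|\cdot\|_n$.

We observe
\[
Y=\Xb\beta^*+\eps,\qquad \eps\sim\mathcal N(0,\sigma^2I_{n\times n}),
\]
with $n\ge2$, and $\beta^*\in\Rb^p$ and $\sigma>0$ unknown. The law of $Y$ is $\PP_{\beta^*}$. By a
\emph{design} we always mean a non-zero matrix $\Xb\in\Rb^{n\times p}$ with $\max_j\|\Xb e_j\|_n\le1$.

The square-root estimator associated with a norm $\Omega$ on $\Rb^p$ is
\begin{equation}\label{eq:sq}
\hat\beta^\Omega\in\arg\min_{\beta\in\Rb^p}\big(\|Y-\Xb\beta\|_n+\Omega(\beta)\big).
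\end{equation}
The Square-Root Slope $\hat\beta^{SQS}$ corresponds to the sorted $l_1$ norm
\[
|u|_*:=\sum_{j=1}^p\lambda_j|u|_{(j)},\qquad \lambda_j:=\gamma\sqrt{\log(2p/j)/n},\qquad\gamma>0 .
\]

For real $k\ge1$, we set
\[
L(k):=\log\frac{ep}{\min(k,p)},\quad \mu(k):=4\sqrt{\frac{L(k)}n},\quad
\rho(k):=\sqrt k\,\mu(k),\quad N_k(u):=\mu(k)|u|_1+\rho(k)|u|_2 .
\]
The functions $L\ge1$ and $\mu$ are non-increasing, and $\rho$ is increasing. For $t\ge0$, let
$d(r,t)$ be the $\|\cdot\|_n$-distance from $r\in\Rb^n$ to the polyhedron
$\mathcal P(t):=\{y\in\Rb^n:\max_j|\langle \Xb e_j,y\rangle_n|\le t\}$. Splitting $r$ into its
projection on $\mathcal P(t)$ and a remainder gives
\begin{equation}\label{eq:dual}
|\langle r,\Xb u\rangle_n|\le t\,|u|_1+d(r,t)\,\|\Xb u\|_n\qquad\text{for all }u\in\Rb^p .
\end{equation}
Up to normalization, $d(\eps,t)$ is the noise barrier of Bellec \cite{Bel}.

\section{Adaptation to variance and sparsity by a two-step procedure}\label{s:algo}

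The first step produces an upper estimate of $\sigma$. To each $b\in\Rb^p$ we attach the score
\[
F(b):=\min_{k\in\mathbb N,\ 1\le k\le n/2}\ w_k\bigg(\|Y-\Xb b\|_n+\frac1{\sqrt k}\sum_{j>k}|b|_{(j)}\bigg),
\qquad w_k:=24\,e^{4kL(k)/n}.
\]
Penalizing the complexity by a multiplicative factor is an idea from model selection with unknown
variance \cite{BGH}. The sum over $j>k$ lets us apply it to vectors that are only approximately sparse,
so that it is enough to evaluate $F$ along the path
\[
a(\tau)\in\arg\min\big\{|b|_1:\ \|Y-\Xb b\|_n\le\max(\tau,\tau_0)\big\},\qquad
\tau_0:=\min_b\|Y-\Xb b\|_n .
\]
Let $Q$ be $\sqrt p$ divided by the smallest non-zero singular value of $\Xb/\sqrt n$. Note that $Q\ge1$.

\medskip

\begin{algorithm}[H]
\caption{Upper estimate of the noise level}\label{al:sigma}
\KwIn{$Y$, $\Xb$}
$F_0\leftarrow F(a(0))$ and $J\leftarrow\lceil\log_2Q\rceil$\;
$\hat\sigma\leftarrow\min\big\{F_0,\ \min_{j=0,\dots,J}F\big(a(2^{-j}F_0)\big)\big\}$\;
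\KwOut{$\hat\sigma$}
\end{algorithm}

\medskip

The second step uses, for each power of two $k\le n$, the following relaxation of the Dantzig
selector \cite{CT}:
\begin{equation}\label{eq:bk}
b_k\in\arg\min\Big\{|b|_1:\ \|Y-\Xb b\|_n\le2\hat\sigma,\ \
d\big(Y-\Xb b,\,2\hat\sigma\mu(k)\big)\le2\hat\sigma\rho(k)\Big\}.
\end{equation}
Any least squares solution is feasible, because $\tau_0\le\hat\sigma$. The candidates $b_k$ are then
examined once each, in increasing order of $k$.

\medskip

\begin{algorithm}[H]
\caption{Stepwise Dantzig estimator}\label{al:beta}
\KwIn{$Y$, $\Xb$, and $\hat\sigma$ from Algorithm \ref{al:sigma}}
$b\leftarrow b_1$\;
\For{$k=2,4,8,\dots$ with $k\le n$}{
\lIf{$\|Y-\Xb b\|_n^2-\|Y-\Xb b_k\|_n^2\ge5\hat\sigma\big(N_k(b_k-b)+\hat\sigma\rho(k)^2\big)$}{$b\leftarrow b_k$}
}
\KwOut{$\hat\beta\leftarrow b$}
\end{algorithm}

\medskip

Comparing estimators along a scale goes back to Lepski \cite{Lep}, and requiring a decrease of the
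objective proportional to a distance is the ordering behind Ekeland's variational principle \cite{Eke}.
In the present setting, the accepted decreases telescope. This bounds the total distance travelled after the
true sparsity has been passed, without any assumption on the design at larger sparsities.

The procedure solves at most $J+\log_2n+3$ second-order cone programs, and $J$ is polynomial in the
bit length of a rational design. We regard convex programs as solved exactly. When a minimizer is not
unique, any measurable choice can be made.

\section{Optimal rates under the SRE condition alone}\label{s:rates}

We recall the following condition from \cite{BLT}, for $s\in\{1,\dots,p\}$ and $c_0>0$.

\medskip
\noindent$SRE(s,c_0)$ \textbf{condition :}
\emph{The design satisfies}
\[
\kappa(s,c_0):=\min\Big\{\|\Xb u\|_n:\ |u|_2=1,\ |u|_1\le(1+c_0)\sqrt s\Big\}>0 .
\]

\begin{theorem}\label{th:main}
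Let $c_0>1$ and $1\le s\le\min(p,n/2)$. Assume $SRE(s,c_0)$ and write $\kappa:=\kappa(s,c_0)$.
Let $\beta^*\in B_0(s)$, $\delta_0\in(0,1)$ and $x:=\log(1/\delta_0)$. With $\PP_{\beta^*}$-probability at
least $1-\delta_0-3e^{-n/4}$, the output of Algorithm \ref{al:beta} satisfies, for all $q\in(1,2]$,
\begin{align}
\|\Xb(\hat\beta-\beta^*)\|_n&\le C\sigma\max\bigg(\frac1\kappa\sqrt{\frac{sL(s)}n}\ ,\ \sqrt{\frac xn}\bigg),\label{eq:pred}\\
|\hat\beta-\beta^*|_*&\le C\gamma\sigma\max\bigg(\frac1{\kappa^2}\,\frac{sL(s)}n\ ,\ \frac xn\bigg),\label{eq:star}\\
|\hat\beta-\beta^*|_q&\le\frac{C\sigma}{\sqrt{q-1}}\max\bigg(\frac{s^{1/q}}{\kappa^2}\sqrt{\frac{L(s)}n}\ ,\
\frac{s^{1/q-1}\,x}{\sqrt{nL(s)}}\bigg),\label{eq:lq}\\
|\hat\beta-\beta^*|_1&\le C\sigma\max\bigg(\frac s{\kappa^2}\sqrt{\frac{L(s)}n}\ ,\
\frac x{\sqrt{nL(\max(s,x))}}\bigg),\label{eq:l1}
\end{align}
where $L(s)=\log(ep/s)$ and $C$ depends only on $c_0$.
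\end{theorem}

Take $x=sL(s)$, so that $L(x)\ge L(s)-\log L(s)\ge L(s)/2$. Since $\kappa\le1$, interpolation between
the $l_1$ and $l_2$ bounds gives the following.

\begin{cor}\label{cor:main}
In the setting of Theorem \ref{th:main}, with probability at least $1-(s/(ep))^s-3e^{-n/4}$,
\[
\|\Xb(\hat\beta-\beta^*)\|_n\le\frac{C\sigma}\kappa\sqrt{\frac sn\log\frac{ep}s},\qquad
|\hat\beta-\beta^*|_q\le\frac{C\sigma}{\kappa^2}\,s^{1/q}\sqrt{\frac1n\log\frac{ep}s}
\]
for all $q\in[1,2]$, where $C$ depends only on $c_0$.
\end{cor}

For $\kappa$ bounded away from zero, these are the minimax rates on $B_0(s)$ \cite[Section 7]{BLT}.

The condition $WRE(s,20)$ assumed in \cite{Der} implies $SRE(s,19)$ with $\kappa(s,19)\ge\kappa'$
\cite[Section 6]{BLT}. Hence \eqref{eq:pred}, \eqref{eq:star} and \eqref{eq:lq} with $q=2$ give the three
inequalities of \cite[Theorem 6.1]{Der}, with the same powers of $\kappa$ and the same deviation terms
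(we write $\log(ep/s)$ for $\log(p/s)$). For each fixed $q>1$, \eqref{eq:lq} is also the bound that
\cite[Theorem 3.1]{Der} obtains for the Square-Root Lasso with \emph{known} $s$.
The remaining restriction $s\le n/2$ is automatic when $p>n$, because SRE excludes non-zero vectors of
$B_0(2s)$ from the kernel of $\Xb$. Our numerical constants are large and have not been optimized, and we
make no claim of optimality for the powers of $\kappa$.

\medskip

The proof only uses the design in the directions that matter for the true signs. Let
$z\in\{-1,0,1\}^p$ have a support $S$ of size $s$. We say that $\beta^*$ is \emph{compatible} with $z$ if
$\beta^*_{S^c}=0$ and $z_j\beta_j^*\ge0$ for all $j$. Define
\[
D(u):=z^Tu+|u_{S^c}|_1,\qquad
\kappa(z,c_0):=\min\Big\{\|\Xb u\|_n:\ |u|_2=1,\ D(u)\le(c_0-1)\sqrt s\Big\}.
\]
For $c_0>1$ we have $\kappa(s,c_0)\le\kappa(z,c_0)\le1$. The first inequality follows from
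\begin{equation}\label{eq:D}
|u|_1\le D(u)+2|u_S|_1\le D(u)+2\sqrt s\,|u|_2,
\end{equation}
and the second from the choice $u=-z_je_j$ with $j\in S$.

\begin{theorem}\label{th:local}
Let $c_0>1$, $B>0$, $1\le s\le\min(p,n/2)$ and $sL(s)\le Bn$. If $\beta^*$ is compatible with $z$ and
$\kappa(z,c_0)>0$, the conclusion of Theorem \ref{th:main} holds with $\kappa:=\kappa(z,c_0)$ and a constant $C$
depending only on $c_0$ and $B$.
\end{theorem}

Here $B$ is arbitrary, and the estimator does not depend on it. As an application, let $g\sim\mathcal N(0,1)$ and
\[
\psi(s,p):=\min_{\tau\ge0}\Big\{s(1+\tau^2)+(p-s)\,\EE(|g|-\tau)_+^2\Big\}.
\]
This is the classical formula for the number of noiseless Gaussian measurements at which $l_1$
minimization starts to succeed \cite{CRPW,ALMT}. It behaves like $2s\log(p/s)$ when $p/s$ is large.

\begin{cor}\label{cor:gauss}
Let $G$ be an $n\times p$ standard Gaussian matrix independent of $\eps$, and let
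$\Xb:=G/\max_j\|Ge_j\|_n$. Assume $1\le s\le\min(p,n/2)$ and $n\ge(1+\alpha)\psi(s,p)$ for some $\alpha>0$. For each
$\beta^*\in B_0(s)$, the bounds \eqref{eq:pred}--\eqref{eq:l1} hold with $\kappa$ replaced by $1$, with probability at
least $1-\delta_0-Ce^{-n/C}$, where $C$ depends only on $\alpha$.
\end{cor}

When $s$, $n$ and $p$ are proportional, data-driven tuning of the Lasso for Gaussian designs has been
analyzed with exact constants by Miolane and Montanari \cite{MM}. Corollary \ref{cor:gauss} only gives rates,
but it needs no proportionality.

\section{Lower bounds for adaptive and square-root estimators}\label{s:lower}

The deviation terms in \eqref{eq:lq} and \eqref{eq:l1} grow like $x$ rather than $\sqrt x$. Moreover, the one in
\eqref{eq:l1} can be larger than that of the Square-Root Lasso with known $s$. We show that adaptation forces
both features.

Fix $\sigma>0$, $c_0>1$, $q\in[1,2]$ and $K\ge1$. An estimator $\tilde\beta$, which may depend on these
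quantities, is called \emph{$K$-adaptive} on a design if
\[
\PP_{\beta^*}\bigg(|\tilde\beta-\beta^*|_q\le\frac{K\sigma k^{1/q}}{\kappa(k,c_0)^2}\sqrt{\frac{L(k)}n}\bigg)\ge\frac12
\]
for all $k\le\min(p,n/2)$ such that $SRE(k,c_0)$ holds and all $\beta^*\in B_0(k)$. By Corollary \ref{cor:main},
when $n\ge13$ our estimator is $K$-adaptive on every design, with $K$ depending only on $c_0$.

\begin{theorem}\label{th:dev}
Let $A:=\lceil2(1+c_0)^2\rceil$ and assume $8K^2A\,sL(s)\le x\le p\le n$. There is a design with
$\kappa(s,c_0)^2\ge1/2$ on which every $K$-adaptive estimator satisfies, for $\beta^*=0$,
\[
\PP_{0}\big(|\tilde\beta-\beta^*|_q\ge c\,\sigma\phi_q\big)\ge e^{-x},\qquad\text{where}\quad
\phi_q:=\frac{s^{1/q-1}x}{\sqrt{nL(s)}}\ \text{ for }q>1,\qquad \phi_1:=\frac x{\sqrt{nL(x)}},
\]
and $c>0$ depends only on $K$ and $c_0$.
\end{theorem}

Next, we show that Theorem \ref{th:main} is out of reach for the whole family \eqref{eq:sq} when the norm is chosen
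without looking at the design. This remains true if a condition of type (ii) is kept.

\begin{theorem}\label{th:nonorm}
Let $c_0>1$, $K\ge1$ and $\sigma=1$. If $n=p$ is large enough, there is no norm $\Omega$ on $\Rb^p$ such that
\[
\PP_{\beta^*}\Big(|\hat\beta^\Omega-\beta^*|_2\le K\sqrt{sL(s)/n}\Big)\ge1/2
\]
for all $s$ with $sL(s)\le n/K$, all designs with $\kappa(s,c_0)\ge1/4$ and all $\beta^*\in B_0(s)$.
\end{theorem}

For the Square-Root Slope we can examine the three limitations one by one. We say that an estimator
\emph{breaks down on $B_0(s)$} if there is $v\in B_0(s)$ such that, for every value of $\eps$, its $l_2$ error at
$\beta^*=Mv$ tends to infinity with $M$.

\begin{prop}\label{pr:slope}
Let $\gamma>0$, $c_0>1$ and $1\le s\le p\le n$.
\begin{enumerate}[(a)]
\item If $\log(p/s)\ge160(1+c_0)^2$, then $\hat\beta^{SQS}$ breaks down on $B_0(s)$ for some design with
$\kappa(s,c_0)\ge1/4$.
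\item If $0<\nu\le1$ and $\nu^2<\gamma^2(s/n)\log(2p/s)$, then $\hat\beta^{SQS}$ breaks down on $B_0(s)$ for some design
such that $\|\Xb u\|_n\ge\nu|u|_2$ for all $u$.
\item If $s\le p/2$, $s\log(2p/s)\ge24$ and $n\ge2p+2$, there are a design such that $\|\Xb u\|_n\ge|u|_2/2$ for all
$u$ and a vector $\beta^*\in B_0(s)$ with
\[
\PP_{\beta^*}\bigg(|\hat\beta^{SQS}-\beta^*|_1\ge\frac{\gamma\sigma\,s\log(2p/s)}{20\sqrt n}\bigg)\ge\frac14 .
\]
\end{enumerate}
\end{prop}

By (a), WRE cannot be replaced by SRE in \cite[Theorem 6.1]{Der}, however large $n$ is. By (b), the sample size
condition of that theorem is necessary up to a constant; this part is the analogue of the threshold found in
\cite{PJ} for the Square-Root Lasso. In (c), all the assumptions of that theorem hold for its values of $\gamma$ and
large $n$, and yet the $l_1$ error exceeds the minimax rate by a factor of order $\sqrt{\log(p/s)}$.

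\section{Proofs}\label{s:proofs}

In Sections \ref{s:prelim} to \ref{s:pmain}, apart from Lemma \ref{l:pack}, we work under the assumptions of Theorem
\ref{th:local}. The letter $C$ denotes constants depending only on $c_0$ and $B$, whose value may change from line
to line. We put
\[
\xi:=\eps/\sigma,\qquad\eta:=2\sqrt{x/n},\qquad\theta:=\rho(s)/\kappa\ \ge\rho(s),\qquad E:=\theta+\eta .
\]

\subsection{Preliminary lemmas}\label{s:prelim}

\begin{lemma}\label{l:cone}
If $\Delta\ge0$ and $|\beta^*+u|_1\le|\beta^*|_1+\Delta$, then
\[
|u|_1+\sqrt s\,|u|_2\le\frac{c_0+2}{c_0-1}\,\Delta+\frac{3\sqrt s}\kappa\|\Xb u\|_n .
\]
\end{lemma}
\pf For $j\in S$, $|\beta_j^*+u_j|\ge|\beta_j^*|+z_ju_j$. Therefore $D(u)\le\Delta$. If
$D(u)\le(c_0-1)\sqrt s|u|_2$, then $|u|_2\le\|\Xb u\|_n/\kappa$. Otherwise $\sqrt s|u|_2\le\Delta/(c_0-1)$.
By \eqref{eq:D}, the left-hand side is at most $\Delta+3\sqrt s|u|_2$, which concludes both cases. \fin

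Since $k!\ge(k/e)^k$, the Slope weights satisfy
\begin{equation}\label{eq:stir}
\sum_{j\le k}\lambda_j^2\le\gamma^2\,\frac kn\log\frac{2ep}k,\qquad k=1,\dots,p.
\end{equation}

\begin{lemma}\label{l:norms}
For all integers $k\ge s$, all $q\in(1,2]$ and all $u\in\Rb^p$,
\[
|u|_*\le\gamma N_k(u),\qquad |u|_q\le\frac{s^{1/q-1}}{\sqrt{q-1}\ \mu(s)}\,N_k(u).
\]
\end{lemma}
\pf By the Cauchy--Schwarz inequality and \eqref{eq:stir}, the first $\min(k,p)$ terms of $|u|_*$ sum to at most
$\gamma\rho(k)|u|_2$. The remaining weights are at most $\gamma\mu(k)$. This gives the first bound. Next,
\[
|u|_q\le|u|_1^{2/q-1}|u|_2^{2-2/q}\le k^{1/q-1}N_k(u)/\mu(k).
\]
Let $y:=k/s\ge1$ and $\omega:=2-2/q\in[q-1,1]$. We have
$L(s)/L(k)\le1+\log y\le(1+\omega\log y)/\omega\le y^\omega/\omega$. Hence
$y^{1/q-1}\mu(s)/\mu(k)\le\omega^{-1/2}\le(q-1)^{-1/2}$. \fin

The next lemma rests on two classical facts. By \v Sid\'ak's inequality \cite{Sid}, a centered Gaussian vector
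$(Z_j)$ satisfies $\PP(\max_j|Z_j|\le t)\ge\prod_j\PP(|Z_j|\le t)$. By an inequality of Talagrand and Maurey
\cite{Mau}, a standard Gaussian vector $\xi$ and a closed set $\mathcal A$ satisfy
$\EE\exp(\min_{y\in\mathcal A}|\xi-y|_2^2/4)\le1/\PP(\xi\in\mathcal A)$. Using the first fact to measure
intersections of slabs goes back to Gluskin \cite{Glu}; see \cite{Bel} for related bounds in regression.

\begin{lemma}\label{l:noise}
With probability at least $1-\delta_0$, we have $d(\xi,\mu(k))\le\rho(k)+\eta$ for all integers $k\ge1$.
\end{lemma}
\pf Each $\langle\Xb e_j,\xi\rangle_n$ is centered Gaussian with variance at most $1/n$. Its absolute value
therefore exceeds $\mu(k)$ with probability at most $e^{-8L(k)}\le e^{-L(k)}=\min(k,p)/(ep)$. Since
$1-y\ge e^{-2y}$ on $[0,1/2]$, \v Sid\'ak's inequality gives $\PP(\xi\in\mathcal P(\mu(k)))\ge e^{-k}$. The second
fact and Markov's inequality yield
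\[
\PP\big(d(\xi,\mu(k))>\rho(k)+\eta\big)\le\exp\big(k-n\rho(k)^2/4-n\eta^2/4\big)\le e^{-3k}\delta_0 .
\]
It remains to sum over $k$. \fin

The following lemma adapts the packing argument of Foucart, Pajor, Rauhut and Ullrich \cite{FPRU}.

\begin{lemma}\label{l:pack}
If $SRE(s,c_0)$ holds with $c_0\ge1$ and $s\le n/2$, then $sL(s)\le7n$.
\end{lemma}
\pf Equip the range of $\Xb$ with the norm $\|y\|_{\Xb}:=\min\{|b'|_1:\Xb b'=y\}$. Let $b$ have a support $T$ of
size at most $2s$, let $\Xb b'=\Xb b$, and put $v:=b-b'$. As $\Xb v=0$, SRE gives $|v|_1\ge2\sqrt s|v|_2$, so that
$|v_T|_1\le|v|_1/\sqrt2$. Thus $|b'|_1\ge|v_{T^c}|_1\ge|v|_1/4$ and $|b|_1\le5|b'|_1$. We have shown that
$\|\Xb b\|_{\Xb}\ge|b|_1/5$ on $B_0(2s)$.

Take $s$ disjoint blocks of $l:=\lfloor p/s\rfloor$ coordinates, and consider the $l^s$ vectors having one entry
$1/s$ in each block and zeros elsewhere. At most $2^sl^{s/2}$ of them differ from a given one in $s/2$ blocks or
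fewer. A greedy choice thus gives at least $(l/4)^{s/2}$ of them at mutual $l_1$ distances at least $1$. Their images
are $1/5$-separated points of the unit ball of a normed space of dimension at most $n$. Comparing volumes,
$(l/4)^{s/2}\le11^n$. Since $L(s)\le\log(l/4)+\log(8e)$, we obtain $sL(s)\le2n\log11+(n/2)\log(8e)\le7n$. \fin

\subsection{Bounds on the estimated noise level}

\begin{lemma}\label{l:low}
We have $\PP_{\beta^*}(\hat\sigma<\sigma)\le\frac32e^{-n/4}$.
\end{lemma}
\pf If $\hat\sigma<\sigma$, there are $k\le n/2$, a vector $b$ and a set $T$ of size $\min(k,p)$ such that, with
$\tau_k:=\sigma/w_k$,
\[
\|Y-\Xb b\|_n\le\tau_k,\qquad|b_{T^c}|_1\le\sqrt k\,\tau_k .
\]
We apply Maurey's empirical method \cite{Pis}. The vector $\Xb b_{T^c}$ is the mean of a random element of
$V_k:=\{0\}\cup\{\pm\sqrt k\tau_k\Xb e_j:j\le p\}$. The average of $k$ independent copies of this element is at mean
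squared distance at most $\tau_k^2$ from it. Hence some average $y$ of $k$ elements of $V_k$ satisfies
$\|\Xb b_{T^c}-y\|_n\le\tau_k$, and $Y-y$ is within $2\tau_k$ of the span of the columns indexed by $T$.

For a given $k$, the number of pairs $(T,y)$ is at most
$\binom p{\min(k,p)}\binom{2p+k}k\le3^ke^{2kL(k)}$. Fix one of them, and let $\Pi$ be an orthogonal projector of rank
$r:=\lceil n/2\rceil$ that annihilates these columns. The density of $\Pi(Y-y)$ on the range of $\Pi$ is at most
$(2\pi\sigma^2)^{-r/2}$, and the Euclidean unit ball of $\Rb^r$ has volume at most $(2\pi e/r)^{r/2}$. Therefore
\[
\PP_{\beta^*}\big(\|\Pi(Y-y)\|_n\le2\tau_k\big)\le\Big(\frac{4en}{rw_k^2}\Big)^{r/2}
\le\Big(\frac{8e}{w_k^2}\Big)^{n/4}=\Big(\frac e{72}\Big)^{n/4}e^{-2kL(k)} .
\]
By the union bound, the probability to be estimated is at most
$\sum_{k\le n/2}3^k(e/72)^{n/4}\le\frac32(e/8)^{n/4}\le\frac32e^{-n/4}$. \fin

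\begin{lemma}\label{l:up}
For every value of $\eps$, we have $\hat\sigma\le C(1+\theta)\|\eps\|_n$.
\end{lemma}
\pf Let $k:=\max\big(s,\lfloor n/(2L(s))\rfloor\big)$. Then $n/(4L(s))\le k\le n/2$ and $kL(k)\le\max(B,1/2)\,n$. It
follows that $w_k\le C$ and $\sqrt{s/k}/\kappa\le\theta$. Suppose that $|b|_1\le|\beta^*|_1+\Delta$ and
$\|Y-\Xb b\|_n\le\tau$, where $\Delta\ge0$ and $\tau\ge\|\eps\|_n$. Then $\|\Xb(b-\beta^*)\|_n\le2\tau$ and
$\sum_{j>k}|b|_{(j)}\le|b-\beta^*|_1$. Lemma \ref{l:cone} gives
\begin{equation}\label{eq:F}
F(b)\le C_1\big((1+\theta)\tau+\Delta\big),
\end{equation}
with $C_1\ge1$ depending only on $c_0$ and $B$.

Let $\Xb^+$ be the pseudo-inverse of $\Xb$. The vector $\beta^*+\Xb^+\eps$ is a least squares solution, and
$|\Xb^+\eps|_1\le Q\|\eps\|_n$. As $\tau_0\le\|\eps\|_n$, we may apply \eqref{eq:F} to $a(0)$ with $\tau=\|\eps\|_n$ and
$\Delta=Q\|\eps\|_n$. This gives $F_0\le C_1(1+\theta+Q)\|\eps\|_n$.

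If $Q\le1+\theta$ or $F_0\le\|\eps\|_n$, the lemma follows from $\hat\sigma\le F_0$. Otherwise $F_0>\|\eps\|_n$ and
$2^{-J}F_0\le F_0/Q\le2C_1\|\eps\|_n$. One of the values $\tau=2^{-j}F_0$, $0\le j\le J$, then lies between
$\|\eps\|_n$ and $2C_1\|\eps\|_n$. For this value $|a(\tau)|_1\le|\beta^*|_1$, and we conclude by \eqref{eq:F} with
$\Delta=0$. \fin

\subsection{Proofs of Theorems \ref{th:main} and \ref{th:local}}\label{s:pmain}

Every $\beta^*\in B_0(s)$ is compatible with some $z$, and $\kappa(z,c_0)\ge\kappa(s,c_0)$. By Lemma \ref{l:pack},
Theorem \ref{th:main} is thus a consequence of Theorem \ref{th:local} with $B=7$. We prove the latter.

Gaussian concentration gives $\PP(\|\xi\|_n>2)\le e^{-n/2}$. By Lemmas \ref{l:noise}, \ref{l:low} and \ref{l:up}, the event
\begin{equation}\label{eq:event}
\|\xi\|_n\le2,\qquad\sigma\le\hat\sigma\le C(1+\theta)\sigma,\qquad d(\xi,\mu(k))\le\rho(k)+\eta\ \text{ for all integers }k\ge1
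\end{equation}
has probability at least $1-\delta_0-3e^{-n/4}$. The rest of the argument is deterministic and takes place on this
event. Let $m$ be the power of two such that $s\le m<2s$. Then $m\le n$, $\mu(m)\le\mu(s)$ and
$\rho(m)\le\sqrt2\,\theta$. Write $u_k:=b_k-\beta^*$.

\medskip
\noindent{\it First step : the $l_1$ norm of the candidates.} We claim that, for every candidate,
\begin{equation}\label{eq:Delta}
|b_k|_1\le|\beta^*|_1+\Delta_k,\qquad\text{where}\quad
\Delta_k:=\begin{cases}0&\text{if }\eta\le\rho(k),\\ \sigma\eta^2/\mu(k)&\text{if }\eta>\rho(k).\end{cases}
\end{equation}
If $\eta\le\rho(k)$, then $\beta^*$ is feasible in \eqref{eq:bk} by \eqref{eq:event}. If $\eta>\rho(k)$, we absorb part of the
noise into the signal, in the spirit of the quotient property of \cite{Woj}. Let $v$ minimize
$\frac12\|\xi-\Xb v\|_n^2+2\mu(k)|v|_1$. Comparison with $0$ and the optimality conditions give
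\[
\|\xi-\Xb v\|_n\le2,\qquad\xi-\Xb v\in\mathcal P(2\mu(k)),\qquad\langle\xi-\Xb v,\Xb v\rangle_n=2\mu(k)|v|_1 .
\]
The first two properties show that $\beta^*+\sigma v$ is feasible in \eqref{eq:bk}. The third one, together with
\eqref{eq:dual} and $d(\xi,\mu(k))\le2\eta$, yields $\mu(k)|v|_1\le2\eta\|\Xb v\|_n-\|\Xb v\|_n^2\le\eta^2$. This proves
\eqref{eq:Delta}.

For $k\le m$ we have $\mu(m)\Delta_k\le\sigma\eta^2$. Moreover $N_m(u)\le\sqrt2\,\mu(m)(|u|_1+\sqrt s|u|_2)$. Hence Lemma
\ref{l:cone} implies
\begin{equation}\label{eq:Nm}
N_m(u_k)\le C\big(\sigma\eta^2+\theta\|\Xb u_k\|_n\big),\qquad k\le m .
\end{equation}

\medskip
\noindent{\it Second step : the candidate $b_m$.} We have $\Xb u_m=\eps-(Y-\Xb b_m)$. Apply \eqref{eq:dual} to both
terms, using \eqref{eq:event} for the first and \eqref{eq:bk} for the second. With \eqref{eq:Nm}, this gives
\[
\|\Xb u_m\|_n^2\le3\hat\sigma\mu(m)|u_m|_1+\hat\sigma\big(3\rho(m)+\eta\big)\|\Xb u_m\|_n
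\le C\hat\sigma^2E^2+C\hat\sigma E\,\|\Xb u_m\|_n .
\]
Consequently $\|\Xb u_m\|_n\le C\hat\sigma E$.

\medskip
\noindent{\it Third step : the state of the algorithm at index $m$.} Let $\bar b$ be the value of $b$ in Algorithm
\ref{al:beta} just after index $m$ has been examined, with $\bar b=b_1$ if $m=1$. Let $\bar u:=\bar b-\beta^*$. We first
show that $\|\Xb\bar u\|_n\le C\hat\sigma E$. This is known if $\bar b=b_m$. Otherwise $\bar b=b_k$ for some $k<m$, and
$b_m$ was rejected. Put $h:=b_m-\bar b$. By \eqref{eq:dual} and \eqref{eq:bk},
\begin{align*}
\|Y-\Xb\bar b\|_n^2-\|Y-\Xb b_m\|_n^2&=\|\Xb h\|_n^2+2\langle Y-\Xb b_m,\Xb h\rangle_n\\
&\ge\|\Xb h\|_n^2-4\hat\sigma\mu(m)|h|_1-4\hat\sigma\rho(m)\|\Xb h\|_n .
\end{align*}
The rejection therefore implies
\[
\|\Xb h\|_n^2\le9\hat\sigma N_m(h)+4\hat\sigma\rho(m)\|\Xb h\|_n+5\hat\sigma^2\rho(m)^2 .
\]
On the other hand, \eqref{eq:Nm} and the second step give
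\[
N_m(h)\le N_m(u_m)+N_m(\bar u)\le C\big(\sigma\eta^2+\theta\|\Xb u_m\|_n+\theta\|\Xb h\|_n\big)
\le C\hat\sigma E^2+CE\|\Xb h\|_n .
\]
It follows that $\|\Xb h\|_n\le C\hat\sigma E$, and then $\|\Xb\bar u\|_n\le C\hat\sigma E$.

The first constraint in \eqref{eq:bk} also gives $\|\Xb\bar u\|_n\le\|\eps\|_n+2\hat\sigma\le4\hat\sigma$. This second bound
makes the overestimation of $\sigma$ harmless, because
\[
\hat\sigma\min(1,E)\le C\sigma(1+\theta)\min(1,E)\le C\sigma(E+\theta)\le2C\sigma E .
\]
Using \eqref{eq:Nm} once more, we arrive at
\begin{equation}\label{eq:bar}
\|\Xb\bar u\|_n\le C\sigma E,\qquad N_m(\bar u)\le C\sigma E^2 .
\end{equation}

\medskip
\noindent{\it Fourth step : the later moves.} Let $k_1<\dots<k_l$ be the indices larger than $m$ that are accepted, and
let $h_1,\dots,h_l$ be the corresponding increments of $b$. Put
\[
H:=\sum_{i=1}^lh_i=\hat\beta-\bar b,\qquad W:=\sum_{i=1}^l\big(N_{k_i}(h_i)+\hat\sigma\rho(k_i)^2\big),\qquad
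R:=\sigma\eta+\|\Xb\bar u\|_n .
\]
Suppose that $l\ge1$. We add up the acceptance inequalities and apply \eqref{eq:dual} to $\xi$ with $t=\mu(k_l)$:
\begin{align*}
5\hat\sigma W&\le\|Y-\Xb\bar b\|_n^2-\|Y-\Xb\hat\beta\|_n^2=2\langle\eps-\Xb\bar u,\Xb H\rangle_n-\|\Xb H\|_n^2\\
&\le2\sigma\mu(k_l)|H|_1+2\big(\sigma\rho(k_l)+R\big)\|\Xb H\|_n-\|\Xb H\|_n^2\\
&\le2\sigma\mu(k_l)|H|_1+4\sigma^2\rho(k_l)^2+4R^2-\tfrac12\|\Xb H\|_n^2 .
\end{align*}
Since $\mu$ is non-increasing, $\mu(k_l)|H|_1\le\sum_iN_{k_i}(h_i)$. The first two terms of the last line thus sum to at
most $4\hat\sigma W$. Therefore
\[
\hat\sigma W+\tfrac12\|\Xb H\|_n^2\le4R^2\le C\sigma^2E^2,
\]
which is also true when $l=0$. Combining this with \eqref{eq:bar} and $\hat\sigma\ge\sigma$, we get
\begin{equation}\label{eq:final}
\|\Xb(\hat\beta-\beta^*)\|_n\le C\sigma E,\qquad N_m(\bar u)+\sum_{i=1}^lN_{k_i}(h_i)\le C\sigma E^2 .
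\end{equation}

\medskip
\noindent{\it Conclusion.} We have $E^2\le2\theta^2+2\eta^2=32\,sL(s)/(n\kappa^2)+8x/n$. The first part of
\eqref{eq:final} is thus \eqref{eq:pred}. Write $\hat\beta-\beta^*=\bar u+\sum_ih_i$ and apply Lemma \ref{l:norms} to each
term, with $k=m$ for $\bar u$ and $k=k_i$ for $h_i$. The second part of \eqref{eq:final} then gives \eqref{eq:star} and
\eqref{eq:lq}.

Finally, $\hat\beta=b_k$ for some $k$. If $\Delta_k\ne0$, then $\rho(k)<\eta$, which forces $k<x$. In all cases,
$\Delta_k\le\sigma\eta^2/\mu(\max(s,x))$. Since $\sqrt s/\kappa=\theta/\mu(s)$, Lemma \ref{l:cone} and \eqref{eq:final} yield
\[
|\hat\beta-\beta^*|_1\le\frac{C\sigma\eta^2}{\mu(\max(s,x))}+\frac{C\sigma\theta E}{\mu(s)}
\le\frac{C\sigma\theta^2}{\mu(s)}+\frac{C\sigma\eta^2}{\mu(\max(s,x))},
\]
which is \eqref{eq:l1}. \fin

\subsection{Proof of Corollary \ref{cor:gauss}}

Let $\tau$ attain the minimum in $\psi:=\psi(s,p)$. If $\tau^2\ge\frac12\log(p/s)$, then $\psi\ge sL(s)/2$. Otherwise, for an
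absolute constant $c\in(0,1)$,
\[
\EE(|g|-\tau)_+^2\ge\PP(|g|\ge\tau+1)\ge ce^{-\tau^2}\ge c\sqrt{s/p},
\]
and $\psi\ge c\sqrt{sp}\ge c\,sL(s)/2$. Hence $\log p\le sL(s)\le Bn$ for an absolute constant $B$. By Gaussian
concentration and the union bound, $\max_j\|Ge_j\|_n\le1+\sqrt{2B+2}$ with probability at least $1-e^{-n}$.

Fix $z$ such that $\beta^*$ is compatible with $z$, and let $c_0:=(1+\alpha)^{1/4}$. Let $U$ be the set of unit vectors with
$D(u)\le(c_0-1)\sqrt s$. We bound its Gaussian width as in \cite{CRPW,ALMT}. For a standard Gaussian vector
$\zeta\in\Rb^p$ and $u\in U$,
\[
\zeta^Tu\le\Big(|\zeta_S-\tau z|_2^2+\sum_{j\notin S}(|\zeta_j|-\tau)_+^2\Big)^{1/2}+\tau D(u).
\]
As $s\tau^2\le\psi$, we obtain $\EE\sup_{u\in U}\zeta^Tu\le c_0\sqrt\psi\le\sqrt n/c_0$. Gordon's theorem \cite{Gor} states
that, for $y>0$,
\[
\PP\Big(\min_{u\in U}|Gu|_2\ge\sqrt{n-1}-\EE\sup_{u\in U}\zeta^Tu-y\Big)\ge1-e^{-y^2/2}.
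\]
Take $y=(1-1/c_0)\sqrt n/2$. For $n$ larger than a constant depending on $\alpha$, we find that $\kappa(z,c_0)\ge1/C$ with
probability at least $1-2e^{-n/C}$, where $C$ depends only on $\alpha$. Smaller values of $n$ are covered by enlarging $C$
in the statement. We conclude by applying Theorem \ref{th:local} conditionally on $G$. \fin

\subsection{Proof of Theorem \ref{th:dev}}

Let $k\ge As$ be an integer such that $8K^2kL(k)\le x$. The value $k=As$ is admissible, and every admissible $k$ is at most
$p/8$. Put $\nu^2:=8K^2kL(k)/x\le1$ and $T:=\{1,\dots,k\}$. As $p\le n$, there is a design with
\begin{equation}\label{eq:gram}
\Xb^T\Xb/n=I_{p\times p}-(1-\nu^2)\,\one_T\one_T^T/k .
\end{equation}
It satisfies $\kappa(k,c_0)\ge\nu$. Since $\|\Xb u\|_n^2\ge|u|_2^2-|u|_1^2/k$, it also satisfies
$\kappa(s,c_0)^2\ge1-(1+c_0)^2s/k\ge1/2$.

Let $t:=K\sigma\nu^{-2}\sqrt{L(k)/n}$, $\beta:=2t\one_T$ and $\mathcal E:=\{|\tilde\beta|_q\ge k^{1/q}t\}$. Adaptivity and the
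triangle inequality give $\PP_\beta(\mathcal E)\ge1/2$. The second moment of $d\PP_\beta/d\PP_0$ under $\PP_0$ equals
$\exp(n\|\Xb\beta\|_n^2/\sigma^2)=e^{x/2}$. By the Cauchy--Schwarz inequality and $x\ge8$, we get
$\PP_0(\mathcal E)\ge e^{-x/2}/4\ge e^{-x}$. Furthermore,
\[
k^{1/q}t=\frac{\sigma\,k^{1/q-1}x}{8K\sqrt{nL(k)}} .
\]
For $q>1$, the choice $k=As$ gives the result. For $q=1$, choose the largest admissible $k$. Then $x\le16K^2kL(k)$, so that
\[
L(k)=L(x)+\log(x/k)\le L(x)+\log(16K^2)+L(k)/2 .
\]
Hence $L(k)\le2\big(1+\log(16K^2)\big)L(x)$, as required. \fin

\subsection{Proofs of Theorem \ref{th:nonorm} and Proposition \ref{pr:slope}}

The first lemma is a square-root counterpart of the large signal bias of \cite{Bel}.

\begin{lemma}\label{l:break}
If $\Omega(v)>\Omega(v')+\|\Xb(v-v')\|_n$ for some $v\in B_0(s)$ and $v'\in\Rb^p$, then $\hat\beta^\Omega$ breaks down on $B_0(s)$.
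\end{lemma}
\pf Let $t>0$ be the difference of the two sides and $\beta^*=Mv$. Comparing the objective in \eqref{eq:sq} with its value at
$Mv'$ gives $\Omega(\hat\beta^\Omega)\le\|\eps\|_n+M\Omega(v)-Mt$. Thus
$\Omega(\hat\beta^\Omega-\beta^*)\ge Mt-\|\eps\|_n$, and all norms on $\Rb^p$ are equivalent. \fin

\begin{lemma}\label{l:design}
Let $p\le n$ and let $S$ be a set of size $s$ with $p-s\ge16(1+c_0)^2s$. There is a design such that $\kappa(s,c_0)\ge1/4$ and
\[
\Xb\one_S=\Xb v',\qquad\text{where}\quad v':=\frac{8(1+c_0)s}{p-s}\,\one_{S^c}.
\]
\end{lemma}
\pf Let $f_1,\dots,f_p$ be orthonormal for $\langle\cdot,\cdot\rangle_n$, and let $\bar f$ be the average of the $f_j$,
$j\notin S$. Set $\Xb e_j:=f_j$ for $j\in S$ and
\[
\Xb e_j:=\frac{f_j-\bar f}2+\frac1{8(1+c_0)s}\sum_{i\in S}f_i\qquad\text{for }j\notin S.
\]
The columns have norm at most $1$, and $\Xb v'=\Xb\one_S$. If $|u|_2=1$ and $|u|_1\le(1+c_0)\sqrt s$, then
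\[
\|\Xb u\|_n\ge\frac12-|u|_1\bigg(\frac1{2\sqrt{p-s}}+\frac1{8(1+c_0)\sqrt s}\bigg)\ge\frac14 .
\]
This proves the lemma. \fin

\subsubsection{Proof of Theorem \ref{th:nonorm}}

Suppose that such a norm exists for arbitrarily large $n=p$. Choose $\alpha\in(0,1)$, depending only on $K$, such that
$s_1:=\lceil\alpha p\rceil$ satisfies $s_1L(s_1)\le n/K$ for large $p$. On the design $\sqrt nI_{n\times n}$ the estimator
cannot break down on $B_0(s_1)$. Lemma \ref{l:break} with $v'=0$ thus gives $\Omega(v)\le|v|_2$ on $B_0(s_1)$. Cutting an
arbitrary set $T$ into pieces of size at most $s_1$, we get $\Omega(\one_T)\le\lceil1/\alpha\rceil\sqrt p$.

Nor can the estimator break down on $B_0(1)$ for the design of Lemma \ref{l:design} with $S=\{j\}$. Therefore, for every $j$,
\[
\Omega(e_j)\le\frac{8(1+c_0)}{p-1}\,\Omega(\one_{S^c})\le\frac{A'}{\sqrt n},\qquad A':=16(1+c_0)\lceil1/\alpha\rceil .
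\]

Return to the design $\sqrt nI_{n\times n}$, with $\beta^*=0$, and let $r:=\eps-\sqrt n\hat\beta^\Omega$. Comparison with $0$ in
\eqref{eq:sq} gives $\|r\|_n\le\|\eps\|_n$. If $r\ne0$, optimality in the directions $\pm e_j$ gives
$|r_j|\le\sqrt n\,\Omega(e_j)\|r\|_n$. So $|r_j|\le A'\|\eps\|_n$ in all cases. On the event $\|\eps\|_n\le2$, whose probability
tends to one,
\[
|\hat\beta^\Omega|_2^2\ge\frac1n\sum_{j=1}^n(|\eps_j|-2A')_+^2 .
\]
The right-hand side converges in probability to a positive constant. This contradicts the assumed bound for $s=1$, since
$L(1)/n\to0$. \fin

\subsubsection{Proof of Proposition \ref{pr:slope}}

Let $S:=\{1,\dots,s\}$ and $\ell:=\log(2p/s)$, so that $|\one_S|_*\ge\gamma s\sqrt{\ell/n}$.

\medskip
\noindent(a) The assumption implies $p-s\ge\max\big(p/2,\,16(1+c_0)^2s\big)$. Take the design and the vector $v'$ of Lemma
\ref{l:design}. By the Cauchy--Schwarz inequality and \eqref{eq:stir} with $k=p-s$,
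\[
|v'|_*\le8(1+c_0)\,\gamma s\sqrt{\log(4e)/n}<|\one_S|_*,
\]
because $64\log(4e)<160$. Lemma \ref{l:break} applies with $v=\one_S$.

\medskip
\noindent(b) Take the design \eqref{eq:gram} with $T=S$, $k=s$ and the given $\nu$. Then
$\|\Xb\one_S\|_n=\nu\sqrt s<|\one_S|_*$, and Lemma \ref{l:break} applies with $v=\one_S$ and $v'=0$.

\medskip
\noindent(c) Let $f_0,\dots,f_p$ be orthonormal for $\langle\cdot,\cdot\rangle_n$. Put $f:=s^{-1/2}\sum_{j\in S}f_j$ and
$t:=3/\sqrt{s\ell}$. Set $\Xb e_j:=f_j$ for $j\in S$ and $\Xb e_j:=f_j/2+t(f+f_0)$ for $j\notin S$. The columns have norm at
most $1$ because $t^2\le3/8$. With $\Sigma(u):=\sum_{j\notin S}u_j$,
\[
\|\Xb u\|_n^2=\big|u_S+t\Sigma(u)\one_S/\sqrt s\big|_2^2+t^2\Sigma(u)^2+|u_{S^c}|_2^2/4\ \ge\ |u_S|_2^2/2+|u_{S^c}|_2^2/4 .
\]
So the design has the announced property.

Let $M:=\gamma\sigma s\ell/(10\sqrt n)$, $\beta^*:=M\one_S$, $u:=\hat\beta^{SQS}-\beta^*$ and $r:=\eps-\Xb u$. Let $\Pi$ be the
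projector on the orthogonal complement of $f_0,\dots,f_p$, and let
\[
y:=tf_0+\frac1{2(p-s)}\sum_{j=s+1}^pf_j .
\]
The rank of $\Pi$ is at least $n/2\ge p\ge s\ell\ge24$. By Chebyshev's inequality, $\|\Pi\eps\|_n\ge\sigma/2$ with probability
at least $1/2$. This event is independent of $\{\langle y,\eps\rangle_n\ge0\}$, so both hold with probability at least $1/4$.
We show that they imply $|u|_1\ge M/2$, which is the claim.

Suppose that $|u|_1<M/2$. The coordinates of $\hat\beta^{SQS}$ in $S$ are then positive and strictly larger than the absolute
values of all the others. The directional derivative of $|\cdot|_*$ at $\hat\beta^{SQS}$ is therefore $-\sum_{j\le s}\lambda_j$
along $-\one_S$, and at most $\sum_{j>s}\lambda_j$ along $\one_{S^c}$. We have $\|r\|_n\ge\|\Pi\eps\|_n\ge\sigma/2$,
$\Xb\one_S=\sqrt sf$ and $\Xb\one_{S^c}=(p-s)(y+tf)$. Optimality in these two directions gives
\[
\langle f,r\rangle_n\ge\gamma\sqrt{\frac{s\ell}n}\,\|r\|_n,\qquad
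\langle y+tf,r\rangle_n\le\frac{\|r\|_n}{p-s}\sum_{j>s}\lambda_j\le\frac{\|r\|_n}p\sum_{j\le p}\lambda_j
\le\frac{2\gamma}{\sqrt n}\|r\|_n,
\]
where the last inequality uses \eqref{eq:stir}. Hence $\langle y,r\rangle_n\le-\gamma\|r\|_n/\sqrt n$, and
\[
\Big(t^2+\frac1{4(p-s)}\Big)\Sigma(u)=\langle y,\Xb u\rangle_n=\langle y,\eps\rangle_n-\langle y,r\rangle_n
\ge\frac{\gamma\sigma}{2\sqrt n}.
\]
The factor on the left is at most $10/(s\ell)$. Thus $|u|_1\ge\Sigma(u)\ge M/2$, a contradiction. \fin

\end{document}
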